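# Optimal Histograms for Range Counts: $n^{\Theta(\log n)}$ Time under ETH for Bin Means with Squared Error, and NP-Hardness for Absolute Error

Claude

*Autonomous unpublished manuscript*

**Abstract** Histograms, including those published under differential privacy, are widely used to answer range counts. Their bins, however, are usually chosen to minimize the error on single counts, because a dynamic program solves that problem. This paper determines the cost of choosing $k$ bins to minimize the error over all ranges. The input is $k$ and a sequence of $n$ counts, written in binary, with total $N$.

For squared error and bins that report their means, an optimal histogram can be computed in time $n^{\log_2 k+O(1)}\operatorname{polylog}N$. We prove that the quasi-polynomial time is necessary: under the Exponential Time Hypothesis (ETH), no algorithm runs in time $n^{o(\log n)}N^{o(1)}$. The hard instances have $k=n^{\Theta(1)}$ and quasi-polynomial $N$. For absolute error, we prove that the problem is NP-hard even when $N$ is polynomial in $n$, whether bins report means, medians or arbitrary values. Both lower bounds allow an additive error of $N^{1-\delta}$ for any fixed $\delta>0$, so they also constrain private mechanisms, under the randomized forms of the hardness assumptions.

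**Keywords** Histogram · Range queries · Differential privacy · Exponential Time Hypothesis

## 1 Introduction

An agency that publishes a histogram of patients' ages expects its readers to add up bins, for instance to count the patients between 30 and 55. The histogram should therefore be judged by its error on ranges.

Xu et al. [19] proposed two frameworks for publishing histograms under differential privacy (DP). NoiseFirst perturbs the counts and then optimizes the bins. StructureFirst optimizes the bins and then perturbs them and their values. Each has a version for means with squared error and a version for medians with absolute error. All four versions choose bins with the dynamic program of Jagadish et al. [12], which minimizes the error on unit-length queries. Xu et al. observe that these bins need not suit longer ranges, and they compensate by refining the counts inside each bin. It is natural to ask whether the range error could be optimized directly. The obstacle is that different bins interact.

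*Example 1* Split each of the sequences $(0,2,0,2)$ and $(0,2,2,0)$ into two bins of length two. Every bin has mean 1, and every unit-length query is wrong by 1. The range covering the two middle positions is answered exactly for the first sequence, but is wrong by 2 for the second. Over all ten ranges, the squared errors total 6 and 10, respectively.

The question predates differential privacy. In 2001, Gilbert et al. [8] gave a pseudo-polynomial algorithm for bin means and squared error over all ranges. We know of no published polynomial-time exact algorithm or hardness result for that problem, or for its absolute-error counterpart. This paper settles both under standard assumptions, and the two answers differ.

- **Means with squared error.** Under ETH, the worst-case time is $n^{\Theta(\log n)}$, up to a polynomial in the bit length of the counts (Theorems 1 and 3). Under ETH the problem is therefore neither polynomial nor NP-hard. The lower bound uses quasi-polynomially large counts, and superpolynomial counts are unavoidable in any such bound.
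- **Absolute error.** The problem is NP-hard with polynomially many records, for means, medians and arbitrary bin values alike (Theorem 4).

Both lower bounds tolerate an additive error far larger than the noise that privacy requires. Changing the order of noise injection and optimization therefore cannot avoid them (Corollary 1).

The main construction is Theorem 2. It shows that the bin boundaries of one unweighted count sequence can simulate a path through a grid with two arbitrary costs on each edge.

Section 2 fixes notation. Sections 3 and 4 prove the upper and lower bounds for squared error. Section 5 treats absolute error, and Section 6 draws the consequences for private publication. Section 7 reviews earlier work, and Section 8 concludes.

## 2 Preliminaries

### 2.1 Histograms and Range Errors

Let $x_1,\dots,x_n$ be nonnegative integer counts with total $N$, and let $S(t)=x_1+\dots+x_t$ for $0\le t\le n$. A *structure* $P$ with at most $k\le n$ bins is a list of integer boundaries $0=t_0<\dots<t_j=n$, where $j\le k$. A *histogram* assigns one real value to all positions in each bin $(t_{i-1},t_i]$. A *mean-histogram* uses the mean of the bin's counts, and a *median-histogram* uses a median.

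The prefix sums of a histogram form a continuous piecewise linear function $g$ that bends only at boundaries. For a mean-histogram, $g$ interpolates $S$ at the boundaries. With $e=g-S$, the error on the range $(s,t]$ is $e(t)-e(s)$. Define

$$SSE=\sum_{0\le s<t\le n}(e(t)-e(s))^2,\qquad SAE=\sum_{0\le s<t\le n}|e(t)-e(s)|.$$

The per-query errors are $RMSE=\big(SSE/\binom{n+1}{2}\big)^{1/2}$ and $MAE=SAE/\binom{n+1}{2}$. The error *of a structure* means the error of its mean-histogram.

For a structure $P$, put $A(P)=\sum_t e(t)^2$ and $B(P)=\sum_t e(t)$. Then

$$\Phi(P):=\frac{SSE}{n+1}=A(P)-\frac{B(P)^2}{n+1}=\min_{c\in\mathbb R}\|g-c-S\|_2^2,\qquad RMSE^2=\frac{2\Phi}{n}.\tag{1}$$

Adding the same affine function to $S$ and $g$ changes no error, and neither does adding a constant to $g$ alone. We also use three elementary facts, in which $p\in\{1,2\}$.

- **(F1)** If $S$ changes by at most $\eta$ at every point, the RMSE of each structure changes by at most $4\eta$.
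- **(F2)** If $f$ is affine on $l\ge2$ consecutive integers, then on those integers $\max|f|=O(\|f\|_p/l^{1/p})$, and its slope is $O(\max|f|/l)$.
- **(F3)** If $f$ is affine on $[t-\rho,t]$ and on $[t,t+\rho]$, with slopes differing by at least 1, then $\|f\|_p^p=\Omega(\rho^{p+1})$. This follows from (F2).

The next lemma lets us design $S$ freely and obtain counts afterwards.

**Lemma 1** *Let $n\ge2$, let $S:\{0,\dots,n\}\to\mathbb Q$ satisfy $|S|\le n^2$, and let $\delta,\eta\in(0,1)$. For any integer $K\ge(8n^3/\eta)^{1/\delta}$, one can compute counts with $K\le N\le4Kn^3$ and the following property. A structure whose RMSE is within $N^{1-\delta}$ of optimal for the counts is within $\eta$ of optimal for $S$. If $S$ is integer-valued, the same holds for MAE and each class of histograms, after rescaling the bin values.*

*Proof* Round $KS$ to the nearest integers, obtaining $S'$, and let $x_t=S'(t)-S'(t-1)+2Kn^2$. These counts lie in $[0,4Kn^2]$ and total at least $K$. By (F1), the excess error for $S$ is at most

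$$(N^{1-\delta}+4)/K\le 8n^3K^{-\delta}\le\eta.$$

If $S$ is integer-valued, no rounding occurs and all errors scale exactly by $K$. □

### 2.2 Differential Privacy and Hardness Assumptions

Two count sequences are neighbors if they differ by 1 in one position. A mechanism is $\epsilon$-DP if the probability of any set of outputs changes by a factor of at most $e^\epsilon$ between neighbors [4].

We use two known hardness results. ETH implies that 3-colorability of $\nu$-vertex graphs cannot be decided in time $2^{o(\nu)}$ [11], and randomized ETH implies the same for bounded-error algorithms. Minimum Bisection, which asks for a split of a graph's vertices into equal halves that cuts the fewest edges, is NP-hard [7].

## 3 Computing the Optimal Mean-Histogram

Both $A$ and $B$ are sums of contributions from individual bins, and $\Phi$ is a concave function of the pair $(A,B)$. It therefore suffices to keep the extreme pairs. Algorithm 1 does so by the halving argument that Gusfield used for parametric shortest paths [9]; see also [18]. Let $H_j(s,t)$ be the convex hull of the pairs $(A,B)$ over partitions of $(s,t]$ into at most $j$ bins, with $H_j(s,s)=\{(0,0)\}$.

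**Algorithm 1** RangeOptimal (counts $x$, number of bins $k$)

1. Compute the single point $H_1(s,t)$ for all $s\le t$.
2. Starting from $j=k$, recursively compute and store, for all $s\le t$,
$$H_j(s,t)=\operatorname{conv}\bigcup_{s\le u\le t}\big(H_{\lfloor j/2\rfloor}(s,u)+H_{\lceil j/2\rceil}(u,t)\big).$$
Keep one partition for each vertex.
3. Return the partition at a vertex of $H_k(0,n)$ that minimizes $A-B^2/(n+1)$.

**Theorem 1** *Algorithm 1 finds a mean-histogram with at most $k$ bins and minimum SSE in time $n^{\log_2k+O(1)}\operatorname{polylog}N$.*

*Proof* A concave function attains its minimum over a polygon at a vertex, so the output is optimal. A Minkowski sum of two polygons has at most as many vertices as the two summands together. Each level of recursion thus multiplies the vertex bound by at most $2(n+1)$, giving $(2n+2)^{\lceil\log_2k\rceil}$ vertices. Planar sums and hulls take near-linear time, and all coordinates have $\operatorname{poly}(n,\log N)$ bits. □

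Since $2B$ is an integer of magnitude $O(nN)$, one can instead tabulate the least $A$ for each value of $B$, in time $\operatorname{poly}(n,N)$. This recovers a pseudo-polynomial bound as in [8].

## 4 A Matching Lower Bound

### 4.1 A Lattice Path Problem

Let $k$ be even. The *lattice* has vertices $(\ell,h)$ with $0\le\ell\le k$, $|h|\le\min(\ell,k-\ell)$ and $h\equiv\ell\pmod 2$. Edges lead from $(\ell,h)$ to $(\ell+1,h\pm1)$. A *lattice path* runs from $(0,0)$ to $(k,0)$. Each edge has two weights, whose totals along a path $\pi$ are $a(\pi)$ and $b(\pi)$. The task is to minimize $a(\pi)-b(\pi)^2$.

As a tool, we first prove that this task is hard. The recursion below is adapted from the parametric shortest path constructions of Carstensen [2], Mulmuley and Shah [15], and Gajjar and Radhakrishnan [6]. We weight it so that the intended paths lie exactly on the parabola $a=b^2$.

Fix $m\ge2$, and put

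$$q=3^m,\qquad \beta=2^{m+6}q^2,\qquad \omega_j=\beta^{m-j}.$$

We define programs that maintain an integer register $p$ and accumulate costs $a$ and $b$. A *run* of a program chooses a digit from $\{0,\dots,q-1\}$ at each instruction called a *link*.

The program $R_0(\theta)$ has no links and adds $\theta p/2$ to $b$. For $j\ge1$, with $\omega=\omega_j$, the program $R_j(\theta)$ is as follows.

1. Execute $R_{j-1}(3\theta-3\omega)$, with its costs divided by 3.
2. *Forward link of level $j$:* choose $r$, add $\omega^2r^2/2+\theta\omega pr$ to $a$, and then add $r$ to $p$.
3. Execute $R_{j-1}(6\omega)$, with its costs divided by 3.
4. *Backward link of level $j$:* choose $r'$, add $\omega^2r'^2/2$ to $a$, and subtract $r'$ from $p$.
5. Execute $R_{j-1}(-3\omega)$, with its costs divided by 3.

We execute $R_m(0)$ from $p=0$. It has $q-1$ links, so $|p|\le q^2$ throughout. By induction, every call $R_j(\theta)$ within it has an integer parameter with $|\theta|\le6\omega_j/\beta$.

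A run of $R_j$ is *consistent* if, for each $i$, all its links of level $i$ choose the same digit $r_i$. Such a run restores the register. Its *value* is $\alpha=\sum_{i\le j}r_i\omega_i$, and the value determines the digits. Let $\Lambda_j$ be the set of values. Its elements are multiples of $\omega_j$, and $\{0\}=\Lambda_0\subseteq\Lambda_1\subseteq\cdots$.

For real $\lambda$, define

$$F=a-2\lambda b+\lambda^2,\qquad \mu_j=\max\{\omega_j,\operatorname{dist}(\lambda,\Lambda_j)\}.$$

Note that $\min_\lambda F=a-b^2$ and $\mu_j\le\mu_{j-1}$.

**Lemma 2** *Consider a run of one of these calls $R_j(\theta)$, entered with register $p$, and its costs before any division by enclosing calls. If the run is consistent with value $\alpha$, then*

$$F=(\lambda-\alpha)^2+\theta p(\alpha-\lambda).$$

*Otherwise, $F\ge c_j\mu_j^2$, where $c_j=4^{-j}/8$.*

*Proof* The case $j=0$ is immediate. For $j\ge1$, write $\omega=\omega_j$. The quantity $F$ is the average of the corresponding quantities for the three subruns, plus the two link costs.

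First suppose that all three subruns are consistent with the same value $\alpha_0$. They start with registers $p$, $p+r$ and $p+r-r'$, and

$$(\theta-\omega)p+2\omega(p+r)-\omega(p+r-r')=\theta p+\omega(r+r').$$

Put $\alpha=\alpha_0+\omega r$ and $\alpha'=\alpha_0+\omega r'$. The induction hypothesis gives

$$\begin{aligned}F&=(\lambda-\alpha_0)^2+\big(\theta p+\omega(r+r')\big)(\alpha_0-\lambda)+\tfrac12\omega^2(r^2+r'^2)+\theta\omega pr\\&=\tfrac12(\lambda-\alpha)^2+\tfrac12(\lambda-\alpha')^2+\theta p(\alpha-\lambda).\end{aligned}$$

If $r=r'$, this is the claimed identity. Otherwise, one of $\alpha,\alpha'$ is at distance at least $\mu_j/2$ from $\lambda$. Since $\theta p(\alpha-\lambda)\ge-\frac14(\lambda-\alpha)^2-(\theta p)^2$, we obtain

$$F\ge\mu_j^2/16-36q^4\omega^2/\beta^2\ge\mu_j^2/32.$$

Two cases remain. In both, the links cost at least $-q^4\omega^2$ in total. A consistent subrun with value $\alpha_0$ has $F\ge\frac12(\lambda-\alpha_0)^2-18q^4\omega^2$, since its parameter is at most $6\omega$ in magnitude. Moreover, $q^4\omega^2\le4^{-m}\mu_{j-1}^2/4096$.

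If the subruns are consistent but their values are not all equal, one value is at distance at least $\mu_{j-1}/2$ from $\lambda$. Hence

$$F\ge\mu_{j-1}^2/24-19q^4\omega^2\ge\mu_{j-1}^2/32.$$

If some subrun is inconsistent, then

$$F\ge c_{j-1}\mu_{j-1}^2/3-13q^4\omega^2\ge c_{j-1}\mu_{j-1}^2/4.$$

Each of these bounds is at least $c_j\mu_j^2$. □

**Lemma 3** *From a graph on $\nu$ vertices, one can construct in time $2^{O(\sqrt\nu)}$ a lattice instance with $k=2^{\Theta(\sqrt\nu)}$ and integer weights of magnitude $2^{O(\nu)}$, whose minimum is zero exactly when the graph is 3-colorable.*

*Proof* Add isolated vertices to obtain $m=\lceil\sqrt\nu\,\rceil$ groups of $m$ vertices. A digit of level $i$ represents a coloring of group $i$. By Lemma 2, a run of $R_m(0)$ has $a-b^2=0$ if it is consistent, and $a-b^2\ge c_m>0$ otherwise.

*Checking the coloring.* For each $i<j$, locate a link as follows. Descend from $R_m$ to $R_j$ through first subprograms, enter the middle subprogram, and descend through first subprograms to $R_i$. In a consistent run, the forward link of this $R_i$ has register $p=r_j$ and digit $r=r_i$.

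Add $\tau=3^{-m}/4$ to the final $a$-cost of this link unless $(r,p)$ represents a proper coloring of the union of groups $i$ and $j$. Different pairs use different links. Now $a-b^2\ge0$ for every run, with equality exactly for the consistent runs that describe proper colorings.

*Realizing the links.* Give each link $q-1$ lattice steps, so that $k=(q-1)^2$. Call a step *active* if it goes up in a forward link or down in a backward link. The digit of a link is its number of active steps.

Between links, the height is $2p$ plus a constant depending only on the position. Thus lattice paths describe exactly the runs that end with $p=0$. The costs of the calls $R_0$ can be charged to vertices, and hence to their outgoing edges. The charge at the final vertex is zero.

The cost of a link has the form

$$w(p,r)=\kappa(\omega^2r^2/2+\theta\omega pr)+\tau\chi(p,r),$$

where $\kappa\ge3^{-m}$, $\omega\ge1$, $|\theta|\le\omega/2$ and $\chi\in\{0,1\}$. For backward links, $\theta=\chi=0$. Put $\Delta(p,s)=w(p,s)-w(p,s-1)$. Then

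$$\Delta(p-1,s+1)-\Delta(p,s)\ge\kappa(\omega^2-\theta\omega)-2\tau\ge0.\tag{2}$$

Charge $w(p,0)$ on entering the link. If its $s$th step is its $i$th active step, charge $\Delta(p+i-s,s)$ for that step. Inactive steps are free. These charges depend only on the edge: in a forward link the vertex reached determines $p+i$, and in a backward link $\Delta$ does not depend on its first argument.

By (2), the $i$th active step costs at least $\Delta(p,i)$. The link therefore costs at least $w(p,r)$, with equality when its active steps come first. So the lattice minimum is zero exactly when a proper coloring exists.

Finally, multiply the $b$-weights by $2\cdot3^m$ and the $a$-weights by the square of this number. All weights become integers of magnitude $2^{O(m^2)}$. □

### 4.2 Encoding the Lattice in a Count Sequence

From now on, $k$ is a sufficiently large even integer and implied constants are absolute. Put

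$$L=k^{20},\qquad n=kL,\qquad u=k^4L.$$

Let $Z$ be the zigzag with $Z(\ell L)=(-1)^\ell L/2$ that is linear between multiples of $L$. Place the vertex $v=(\ell,h)$ at position

$$t_v=\ell L+3(-1)^\ell h.$$

These positions are at least 6 apart. Call $v$ *inner* if $0<\ell<k$. There are at most $k^2$ inner vertices.

Each inner vertex receives two parameters, to be chosen later, subject to

$$|y_v|\le1/L,\qquad|u_v-u|\le k^2L.\tag{3}$$

Both parameters are zero at the two terminal vertices. Let $S^0$ equal $Z$, except that $S^0(t_v)=(-1)^\ell L/2+y_v$. Let $\psi$ take the values $1,-1,0,-1,1$ at $-2,\dots,2$ and vanish elsewhere. Define

$$U(t)=-\sum_{v=(\ell,h)\text{ inner}}(-1)^\ell u_v\,\psi(t-t_v),\qquad S=S^0+U.$$

Then $|S|\le n^2$, $\sum_tU(t)=0$ and $U(t_v)=0$.

If $g$ is piecewise linear and does not bend at $t_v\pm1$, then

$$\langle g,\psi(\cdot-t_v)\rangle=\text{the change in the slope of }g\text{ at }t_v.\tag{4}$$

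Thus $U$ rewards a boundary at $t_v$ without changing the value interpolated there.

Call a structure *canonical* if its boundaries consist of one position $t_v$ from each layer $\ell$. Consecutive vertices need not be adjacent in the lattice.

**Lemma 4** *Assume (3). If $P$ is canonical and $Q$ is a noncanonical structure with at most $k$ bins, then $\Phi(Q)>\Phi(P)+u$.*

*Proof* Let $V=S-Z$, so that $\|V\|_2=O(k^5L)$. Put $C_0=\|V\|_2^2+2\langle Z,U\rangle$. For any $g$ and $c$, writing $f=g-c-Z$ gives

$$\|g-c-S\|_2^2=C_0+\|f\|_2^2-2\langle f,S^0-Z\rangle-2\langle g,U\rangle.\tag{5}$$

The function $S^0-Z$ is $O(k)$ on at most $k^2$ points and zero elsewhere.

For $P$, take $c=0$. Then $|f|=O(k)$ everywhere, and the slopes of $g$ alternate in sign with magnitude $1+O(k/L)$. Equations (4) and (5) give

$$\Phi(P)\le C_0-4(k-1)u+O(k^3L).\tag{6}$$

The triangle inequality also gives $\Phi(P)^{1/2}=O(k^5L)$.

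Suppose that $\Phi(Q)\le\Phi(P)+u$. Now let $g$ be the interpolant for $Q$, and let $c$ attain the minimum in (1). Then

$$\|f\|_2\le\|V\|_2+\Phi(Q)^{1/2}=O(k^{25}).$$

Put $\rho=k^{18}$. If $Q$ had no boundary within $\rho$ of some $\ell L$ with $0<\ell<k$, then (F3) would give $\|f\|_2^2=\Omega(k^{54})$, which is impossible. So each of these $k-1$ windows contains exactly one boundary, and there are no other interior boundaries.

Consequently $f$ is affine on each interval $[\ell L+\rho,(\ell+1)L-\rho]$. By (F2), it has magnitude $O(k^{15})$ and slope $O(k^{-5})$ there. Every slope of $g$ is therefore $\pm1+O(k^{-5})$, and $|f|=O(\rho)$ everywhere. Since $f(0)=-c$, also $|g-Z|=O(\rho)$.

At the points $t_v\pm1$ we have $|S-Z|=u_v\ge u/2$, so none of them is a boundary. Thus (4) applies at every inner vertex. As $Q$ is noncanonical, at most $k-2$ of its interior boundaries have the form $t_v$. Hence

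$$\langle g,U\rangle\le2(k-2)u+O(k^3L).$$

Also $|\langle f,S^0-Z\rangle|=O(k^3\rho)$. Equations (5) and (6) now give $\Phi(Q)\ge\Phi(P)+4u-O(k^3L)$, a contradiction. □

### 4.3 Parameter Assignment

There are two parameters for each vertex, but we must reproduce two weights for each edge. This is possible because only totals along paths matter.

**Lemma 5** *Give each lattice edge $vw$ rational numbers $f_{vw}$ and $\vartheta_{vw}$, with $|\vartheta_{vw}|\le1/(8k)$. One can compute in polynomial time numbers $z_v$ that vanish at the terminal vertices, satisfy $\|z\|_\infty\le4k\|f\|_\infty$, and obey*

$$\sum_{vw\in\pi}(\tfrac12+\vartheta_{vw})(z_v+z_w)=\sum_{vw\in\pi}f_{vw}\quad\text{for every lattice path }\pi.$$

*Proof* The edges between two consecutive layers form an undirected path with at most $k$ edges. Assign 0 to one of its vertices, choosing the terminal vertex if there is one. Extend this assignment so that the numbers at the ends of each edge $vw$ sum to $f_{vw}$.

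Each inner vertex receives a number from each side. Let $(Tf)_v$ be their sum. The map $T$ is linear and has $\ell_\infty$ operator norm at most $2k$. On every lattice path, the vertex total of $Tf$ equals the edge total of $f$.

Let $(\Theta z)_{vw}=\vartheta_{vw}(z_v+z_w)$. Since $\|T\Theta\|\le1/2$, the system $z+T\Theta z=Tf$ has a unique solution, and this solution satisfies the stated bound. Summing the system over the inner vertices of $\pi$ gives the identity. □

**Theorem 2** *Let $k$ be a sufficiently large even integer, and let a lattice instance have integer weights of magnitude at most $W\ge1$. In time $\operatorname{poly}(k,\log W)$ one can choose parameters satisfying (3) so that the structure $P_\pi$ of each lattice path $\pi$ has*

$$\Phi(P_\pi)=C+\gamma\big(a(\pi)-b(\pi)^2\big),\qquad\gamma=\frac1{16k^2W^2(n+1)},$$

*where $C$ does not depend on $\pi$. Every other structure with at most $k$ bins has $\Phi\ge\max_\pi\Phi(P_\pi)+1$.*

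*Proof* By Lemma 4, only canonical structures need to be considered. Their interpolants depend on the $y_v$ but not on the $u_v$. For vertices $v=(\ell,h)$ and $w=(\ell+1,h')$, the bin between them has length $l_{vw}=L+O(k)$.

*Choosing $y$.* The error vanishes at $0$ and $n$, so $B$ can be computed by the trapezoid rule. The values $\pm L/2$ at the two ends of a bin cancel, and $U$ sums to zero. Hence

$$B(P)=B_0+\sum_{vw\in P}\frac{l_{vw}}2(y_v+y_w),$$

where $-B_0$ is the trapezoid sum of $S^0$. The trapezoid sum of $Z$ is zero, so $B_0=O(k^3)$.

Put $\zeta=1/(4kW)$. Apply Lemma 5 with $\vartheta_{vw}=(l_{vw}-L)/(2L)$ and $f_{vw}=\zeta b_{vw}$, and let $y$ be the solution divided by $L$. Then $|y_v|\le1/L$, and

$$B(P_\pi)=B_0+\zeta b(\pi).\tag{7}$$

For every canonical $P$, we also have $B(P)=O(k^3)$, so $B(P)^2/(n+1)=O(1)$.

*Choosing the $u_v$.* Let $A_{vw}$ be the sum of $(g-S^0)^2$ over the bin $vw$. Let $\sigma_{vw}=1+O(k/L)$ be the magnitude of the slope of $g$ there. By (4),

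$$A(P)=C_1+\sum_{vw\in P}\big(A_{vw}-2\sigma_{vw}(u_v+u_w)\big),$$

where $C_1=\|U\|_2^2+2\langle S^0,U\rangle$ does not depend on $P$.

Extend the piece of $Z$ on $[\ell L,(\ell+1)L]$ to a line. Across the bin, the difference between $g$ and this line changes linearly from $3h+y_v$ to $-3h'+y_w$. The function $S^0$ differs from the line at $O(k)$ points of the bin, by $O(k)$ at each. Therefore

$$A_{vw}=3L(h^2-hh'+h'^2)+O(k^3)=\tfrac{3L}2\big((h-h')^2+h^2+h'^2\big)+O(k^3).$$

For inner $v$, write $u_v=u+\frac{3L}4h^2+\frac14z_v$, with $z_v$ still to be chosen. The middle term cancels the terms in $h^2$ and $h'^2$, leaving

$$A(P)=C_1-4(k-1)u+\sum_{vw\in P}\Big(\tfrac{3L}2(h-h')^2+D_{vw}-\tfrac{\sigma_{vw}}2(z_v+z_w)\Big).\tag{8}$$

Here $D_{vw}=O(k^3+uk/L)=O(k^5)$ is an explicitly computable remainder that does not depend on $z$.

Apply Lemma 5 again, with $\vartheta_{vw}=(\sigma_{vw}-1)/2$ and

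$$f_{vw}=D_{vw}-\frac{\zeta^2a_{vw}+2B_0\zeta b_{vw}}{n+1}.$$

Then $z_v=O(k^6)$, so (3) holds. With $C_2=C_1-4(k-1)u+3kL/2$, we obtain

$$A(P_\pi)=C_2+\frac{\zeta^2a(\pi)+2B_0\zeta b(\pi)}{n+1}.$$

Together with (1) and (7), this proves the formula, with $C=C_2-B_0^2/(n+1)$. In particular, $\Phi(P_\pi)=C_2+O(1)$.

A canonical structure that is not a lattice path has a bin with $|h-h'|\ge3$. By (8), it has $\Phi\ge C_2+12L-O(k^7)$, which proves the last claim. □

**Theorem 3** *Fix $\delta\in(0,1)$ and assume ETH. No algorithm running in time $n^{o(\log n)}N^{o(1)}$ can, given the counts and $k$, find a mean-histogram with at most $k$ bins whose RMSE is within $N^{1-\delta}$ of the best such histogram. This holds even for instances with $N\le n^{O(\log n)}$. Under randomized ETH, it holds for algorithms that succeed with probability $2/3$.*

*Proof* Apply Lemma 3 and Theorem 2 to a graph on $\nu$ vertices. Then $n=2^{\Theta(\sqrt\nu)}$ and $1/\gamma=2^{O(\nu)}$.

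Every structure has RMSE at most $4n^2$. By (1), an excess of $\eta=\gamma/(8n^3)$ in RMSE gives an excess of at most $\gamma/2$ in $\Phi$. Since $a-b^2$ is an integer, any structure within $\eta$ of optimal encodes an optimal lattice path. Evaluating that path decides 3-colorability.

Lemma 1 turns $S$ into counts with $N=2^{O(\nu)}$ for which accuracy $N^{1-\delta}$ suffices. The assumed algorithm would thus decide 3-colorability in time $2^{o(\nu)}$. □

## 5 Median-Histograms and Absolute Error

With squared error, the bins of a mean-histogram interact only through the single number $B$. With absolute error, we can make chosen pairs of bins interact. This permits a reduction from Minimum Bisection.

### 5.1 Construction

Take a graph with a sufficiently large even number $m$ of vertices, and number its edges $1,\dots,E$. Put

$$L=m^8,\qquad w=m^2L,\qquad k=3m/2+1.$$

Vertex $i$ receives the block of integers $I_i=[2w(i-1),2wi)$, with center $c_i=2wi-w$, and the tent

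$$T_i(t)=\max\{0,L-|t-c_i|\}.$$

Note that $\|T_i\|_1=L^2$. Let $J$ be the union of the blocks.

Choose labels $\xi(i,j)\in\{1,\dots,mE\}$ for all vertices $i$ and edges $j$. The labels are distinct, except that $\xi(i,j)=\xi(i',j)$ when edge $j$ joins $i$ and $i'$. Define

$$V\big(c_i\pm(L/2+j)\big)=\pm3L\,\xi(i,j),$$

and let $V$ vanish elsewhere. We call these two positions *twin probes*. The tent has height $L/2-j$ at both.

Set $S=\sum_iT_i+V$. For a set $X$ of $m/2$ vertices, let $g_X=\sum_{i\in X}T_i$ and $r_X=S-g_X$. The number $R=\|r_X\|_1$ does not depend on $X$: twin probes contribute $6L\,\xi(i,j)$ together, and all tents have probes at the same offsets. Complete the domain by appending $M=|J|R$ positions on which $S=0$. Then $n=m^{O(1)}$ and $|S|\le n^2$.

The function $g_X$ describes a histogram with $k$ bins. It interpolates $S$ at its boundaries, so it is a mean-histogram. In each bin, a strict majority of the differences $S(t)-S(t-1)$ equal its slope, so it is also a median-histogram.

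### 5.2 Correctness

**Lemma 6** *There is a number $C$, independent of $X$, such that*

$$SAE(g_X)=C+\sum_{j\text{ cut by }X}(L-2j).$$

*Proof* We have $0\le r_X-V\le L$, and distinct values of $V$ differ by at least $3L$. So the pairs of positions with different values of $V$ contribute $\sum_t\kappa(t)r_X(t)$, where

$$\kappa(t)=\#\{s:V(s)<V(t)\}-\#\{s:V(s)>V(t)\}.$$

The values of $V$ are symmetric about zero. Thus $\kappa$ vanishes off the probes and takes opposite values on twins. As $r_X-V$ is equal on twins, this contribution does not depend on $X$.

The multiset of values of $r_X$ off the probes does not depend on $X$ either. The remaining pairs share a nonzero value of $V$. There are two for each edge $j$. Each contributes $L/2-j$ if the edge is cut, and zero otherwise. □

For a set $Y$ of positions, write $\|f\|_Y=\sum_{t\in Y}|f(t)|$.

**Lemma 7** *Let $g$ be continuous and piecewise linear, with at most $3m/2$ bends, all at integers. If $\|g-S\|_J\le R+1$, then some set $X$ of $m/2$ vertices satisfies*

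$$\|g-S\|_J\ge R+\tfrac12\|g-g_X\|_J.$$

*Proof* Since $\|V\|_1=O(m^6L)$, the hypothesis implies

$$\sum_i\|g-T_i\|_{I_i}\le\big(m/2+O(m^{-2})\big)L^2.\tag{9}$$

We first show that a block with at most two bends contributes at least $(1-O(m^{-2}))L^2$. We may assume that it contributes at most $L^2$, so $\|g\|_{I_i}\le2L^2$. By (F2), $|g|=O(L^2/w)$ on each linear piece that has length at least $w/4$ within the block.

A shorter piece that meets the support of $T_i$ has both bends as its endpoints. Its two neighboring pieces are then long, and continuity gives the same bound on it. Summing over the support of $T_i$ yields $\|g-T_i\|_{I_i}\ge L^2-O(L^3/w)$, as claimed.

Let $X$ consist of the blocks with at least three bends. Then $|X|\le m/2$, and (9) forces equality. These blocks have exactly three bends each, there are no other bends, and their total contribution to (9) is $O(L^2/m)$. By (F3), each of the three corners of each tent in $X$ has a bend within distance $L/8$.

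Put $f=g-g_X$. For $i\notin X$, the function $f$ is affine on $I_i$. For $i\in X$, it is affine on each of the intervals $c_i\pm[L/8,7L/8]$, which contain the probes. The support $Y$ of $r_X$ consists of probes and of points under tents outside $X$. Therefore (F2) gives

$$\|f\|_Y=O(E/L+L/w)\,\|f\|_J\le\tfrac14\|f\|_J.$$

It follows that

$$\|g-S\|_J=\|f-r_X\|_J\ge R-\|f\|_Y+\|f\|_{J\setminus Y}\ge R+\tfrac12\|f\|_J.\qquad\square$$

**Theorem 4** *Fix $\delta\in(0,1)$. Given the counts and $k$, it is NP-hard to find a histogram with at most $k$ bins whose MAE is within $N^{1-\delta}$ of optimal, even when $N\le n^{O(1)}$. This holds for mean-histograms, for median-histograms, and for histograms with arbitrary values.*

*Proof* We show that some $g_X$ is optimal among all histograms, and hence in all three classes. For a function $f$, define

$$G(f)=\sum_{s<t,\ s,t\in J}|f(s)-f(t)|.$$

This is a seminorm, and $G(f)\le|J|\,\|f\|_J$. We have $SAE(g_X)=MR+G(r_X)\le M(R+1)$.

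Take any histogram $g$ with at most $k$ bins. Shift it by the constant that minimizes $\|g-S\|_J$, which leaves its SAE unchanged. Counting the pairs within $J$ and the pairs between $J$ and the appended positions gives

$$SAE(g)\ge M\|g-S\|_J+G(g-S).$$

If $\|g-S\|_J>R+1$, then $g$ is worse than every $g_X$. Otherwise, Lemma 7 supplies an $X$ with

$$SAE(g)\ge MR+G(r_X)+(M/2-|J|)\,\|g-g_X\|_J\ge SAE(g_X).$$

By Lemma 6, the optimum is at most $C+dL$ if some bisection cuts at most $d$ edges. Otherwise it is at least $C+(d+1)L-2m^4\ge C+dL+2$. The number $C$ can be computed from any one $X$.

A histogram within $1/n^2$ of the optimal MAE is within 1 of the optimal SAE, so evaluating it distinguishes the two cases. Lemma 1, with $\eta=1/n^2$, completes the reduction with $N=n^{O(1)}$. □

## 6 Private Publication

The binary tree mechanism is $\epsilon$-DP and releases prefix sums with expected maximum error $O(\log^2n/\epsilon)$ for $\epsilon\le1$ [3, 5]; see [1] for this form of the bound. Combining it with the results above gives the following.

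**Corollary 1** *Fix $\epsilon\in(0,1]$, and consider mechanisms that are given $k$, publish at most $k$ bins, and succeed with probability at least $2/3$.*

1. *There is an $\epsilon$-DP mechanism whose structure and published histogram both have RMSE within $O(\log^2n/\epsilon)$ of the best mean-histogram. Its expected running time is $n^{\log_2k+O(1)}\operatorname{polylog}N$.*
2. *Under randomized ETH, no mechanism running in expected time $n^{o(\log n)}\operatorname{polylog}N$ publishes a structure whose RMSE is within $n^{O(1)}$ of the best mean-histogram.*
3. *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no mechanism running in expected time $\operatorname{poly}(n,N)$ publishes a histogram whose MAE is within $n^{O(1)}$ of the best median-histogram, even if it may use arbitrary bin values.*

*Proof* For the first claim, round the noisy prefix sums to integers, run Algorithm 1 on them, and publish the resulting mean-histogram. The algorithm does not need nonnegative counts, and privacy follows by post-processing.

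Let $\eta$ be the maximum error in the rounded sums. By (F1), the selected structure has excess RMSE at most $8\eta$. The published prefix function differs from the true interpolant on that structure by at most $\eta$, which adds at most $2\eta$. Markov's inequality bounds $\eta$.

For the other claims, enlarge $K$ in Lemma 1 by a polynomial factor, so that $N^{1/2}$ exceeds the permitted additive error. Then apply the reductions of Theorems 3 and 4 with $\delta=1/2$. □

The two lower bounds do not use privacy. They apply whether noise is added before the bins are chosen, afterwards, or not at all.

## 7 Related Work

Jagadish et al. [12] gave the polynomial-time dynamic program for unit-length queries. Koudas et al. [13] obtained optimal histograms for hierarchical families of ranges. The closest work to ours is that of Gilbert et al. [8], who studied all ranges and gave pseudo-polynomial and approximate constructions. Muthukrishnan and Strauss [17] gave fast approximation algorithms for range-sum histograms. Our lower bounds are compatible with multiplicative approximation, because the optimal error in our instances is much larger than the gap to be detected. Muthukrishnan et al. [16] proved hardness for two-dimensional partitioning problems, where the difficulty comes from the geometry of the bins.

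For parametric shortest paths, the quasi-polynomial upper bound on the number of breakpoints is due to Gusfield [9]. Carstensen [2] and Mulmuley and Shah [15] gave matching examples, and Gajjar and Radhakrishnan [6] made them planar. Nikolova et al. [18] used the upper bound to optimize a nonlinear function of two path costs. Theorem 1 is a direct application of that method. Section 4.1 takes its three-copy recursion from [2, 15] and the idea of realizing convex links in the plane from [6]. The contributions specific to histograms are the encoding in Sections 4.2 and 4.3 and the reduction in Section 5.

In the private setting, Hay et al. [10] answer ranges from a fixed hierarchy, and Bairaktari et al. [1] prove that the tree mechanism has asymptotically optimal maximum error for prefix sums. Xu et al. [19] and Li et al. [14] choose partitions from the data, using objectives that add over bins. Our results show what it would cost to replace such an objective by the actual range error of a $k$-bin histogram.

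## 8 Conclusion

The two classical histogram objectives are both polynomial for unit-length queries, but they separate for range counts. With means and squared error, the worst-case complexity is $n^{\Theta(\log n)}$ under ETH, for counts written in binary. With absolute error, the problem is NP-hard even for databases of polynomial size. We have not determined the complexity of squared error when bins may take arbitrary values. Nor have we shown that the exponent $\log k$ is necessary when $k=n^{o(1)}$.
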